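# A Short Convergence Proof for the Kernel Correlation Integral on Submanifolds of $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Hein and Audibert on the U-statistic behind their estimator of intrinsic dimension. The expectation of the statistic is bounded from below by Fatou's lemma and from above by the inequality $2ab\le a^2+b^2$. We use no normal coordinates, no curvature expansion and no derivatives of the density or the kernel. The constants and bandwidth conditions are unchanged. The only global geometric input is an upper bound on the volume of small balls. We show that this bound is also necessary, and that for some non-compact manifolds with boundary it has to be added to the original hypotheses.

## 1. Introduction

Counting close pairs is a classical way to measure the dimension of a sample. On an $m$-dimensional set, the fraction of pairs at distance less than $h$ should be of order $h^m$ (Grassberger & Procaccia, 1983). Hein and Audibert (2005, Theorem 2) made this precise for $n$ points drawn from a density $p$ on a submanifold $M\subset\mathbb{R}^d$. They give an exponential deviation bound for a normalized kernel version $U_{n,h}$ of the pair count. They conclude that $U_{n,h}$ tends to a multiple of $\int_M p^2$ as $h\to0$, in probability if $nh^m\to\infty$ and almost surely if $nh^m/\log n\to\infty$.

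Their proof imports three results:

- a fourth-order comparison of geodesic and Euclidean distances (Smolyanov et al., 2004);
- a second-order expansion, built on that comparison, of the kernel average $T_hp$ (Hein et al., 2005);
- an inequality of Hoeffding (1963).

It then integrates over $M$ using a domination $T_hp\le Cp$, which does not hold in general.

Related results fall into two groups. The first treats pair statistics in other settings. Penrose (2003, Chapter 3) and Giné and Nickl (2008) work in flat space. Penrose and Yukich (2013, Theorem 2.5) treat bounded densities on $C^1$ submanifolds with $nh^m$ constant, through a general limit theory for point processes. Cholaquidis et al. (2024, Theorem 3) obtain the limiting exponent rather than the limiting constant. The second group studies $T_hp$ at a single point. Closest to us is Kendrick (2025), who rescales the set to its tangent space, as we do in Proposition 1.

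Our observation is that this first-order pointwise limit is enough. By the symmetry of the kernel, one only has to dominate $T_h1$, and a crude volume bound does that. This use of symmetry is the test of Schur (1911). The other tools are also classical. Projection onto a tangent space is familiar from sets of positive reach (Federer, 1959; Niyogi et al., 2008). The deviation bound comes from Bernstein's method and Hoeffding's average over permutations, with the lower tail handled by non-negativity as in Maurer (2003). All of these steps are proved below.

Section 2 contains the whole proof. Under the original hypotheses alone, it gives the deviation bound in every case. It gives the limits for every manifold without boundary, compact or not, and for every manifold with a relatively compact boundary strip. For the remaining manifolds the published statement is false in general. Section 3 shows this, and shows that our proof covers every manifold on which the statement holds for all admissible densities.

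## 2. Theoretical Analysis

Let $M\subset\mathbb{R}^d$ be an embedded submanifold of dimension $m\ge1$, possibly with a boundary $\partial M$, which is then a null set. Integrals over $M$ are taken with respect to its volume, that is, $m$-dimensional Hausdorff measure. We write $d_M$ for the path metric, $B_M(x,s)$ for its balls, $B(x,s)$ for open Euclidean balls and $\Pi$ for the second fundamental form. The property of $M$ that we need is that, for some $A,s_0>0$,

$$\operatorname{vol}\big(M\cap B(x,s)\big)\le As^m\qquad\text{for all }x\in M,\ 0<s<s_0. \tag{V}$$

We first relate it to the hypotheses of Hein and Audibert. With $\operatorname{inj}$ the injectivity radius, they define

$$
\begin{aligned}
r(x)&=\sup\{r>0:\ d_M(x,y)\le\sqrt2\,\|x-y\|\text{ for all }y\in B_M(x,r)\},\\
\delta(x)&=\inf\{\|x-y\|:\ y\in M\setminus B_M(x,\tfrac13\min\{\operatorname{inj}(x),r(x)\})\},\\
S_\epsilon&=\{x\in M:\ d_M(x,\partial M)<\epsilon\}.
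\end{aligned}
$$

Their conditions on $M$, which we call **(HA)**, are as follows.

- $M$ is smooth, and $\Pi$ and the sectional curvature are bounded.
- $r$ is positive and continuous, and $\delta$ is positive.
- For each $\epsilon>0$, the functions $\operatorname{inj}$, $r$ and $\delta$ are bounded away from zero on $M\setminus S_\epsilon$.

Taken literally, $\delta>0$ excludes boundary points, where the injectivity radius vanishes. To allow a boundary, we require it at interior points only.

**Lemma 1** *Property (V) holds in each of the following cases.*

*(a) $M$ is smooth, $\Pi$ is bounded, and for some $\delta_0>0$ and all $y,z\in M$,*

$$\|y-z\|<\delta_0\quad\Longrightarrow\quad d_M(y,z)\le2\|y-z\|. \tag{1}$$

*(b) $M$ satisfies (HA), and some $S_\epsilon$ is relatively compact in $M$. This includes the cases where $\partial M$ is empty or $M$ is compact.*

**Proof:** (a) Let $\Lambda>0$ bound the bilinear map $\Pi$, and let $\pi_x$ be the orthogonal projection onto $T_xM$. The derivative of $\pi_x$ in a direction $v$ acts as $\Pi(v,\cdot)$ on tangent vectors and as its adjoint on normal vectors. Hence $\|\pi_x-\pi_y\|\le\Lambda\,d_M(x,y)$.

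Let $s<\min\{\delta_0/2,\,1/(48\Lambda)\}$ and $y,z\in M\cap B(x,s)$. By (1), a unit-speed curve $\gamma$ in $M$ of length at most $3\|y-z\|$ joins $y$ to $z$. It stays within path distance $2s+6s$ of $x$, so

$$\|(I-\pi_x)\dot\gamma\|=\|(\pi_\gamma-\pi_x)\dot\gamma\|\le8\Lambda s\le\tfrac16 .$$

Integration gives $\|(I-\pi_x)(y-z)\|\le\frac12\|y-z\|$, and therefore $\|\pi_x(y-z)\|\ge\frac12\|y-z\|$. Thus $M\cap B(x,s)$ is a 2-Lipschitz image of a subset of an $m$-dimensional ball of radius $s$. This gives (V).

(b) We check (1). If $y\notin S_\epsilon$ and $\|y-z\|<\inf_{M\setminus S_\epsilon}\delta$, then $z\in B_M(y,r(y)/3)$, so $d_M(y,z)\le\sqrt2\|y-z\|$. This settles the case without boundary.

For $y\in S_\epsilon$ we use compactness. Each $q\in M$ has a nearly isometric chart defined on a small ball or half-ball. In it, the images of segments give $d_M(y,z)\le2\|y-z\|$. Since $M$ is embedded, the chart covers some $M\cap B(q,2\rho_q)$. Finitely many balls $B(q,\rho_q)$ cover $S_\epsilon$, and we take $\delta_0$ smaller than their radii as well. □

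Curvature plays no further role. From now on we assume only the following.

**Assumption 1** *$M$ is an embedded $C^1$ submanifold satisfying (V).*

**Assumption 2** *$X_1,X_2,\dots$ are independent, with a continuous density $p$ on $M$ such that $\int_Mp^2<\infty$.*

**Assumption 3** *The kernel $k:[0,\infty)\to[0,\infty)$ is non-increasing and vanishes on $[R^2,\infty)$ for some $R>0$. We put $K=k(0)>0$ and $C_1=\int_{\mathbb{R}^m}k(\|u\|^2)\,du$.*

Hein and Audibert require in addition that $p\in C^3$ and $k\in C^2$. Define

$$k_h(x,y)=\frac1{h^m}\,k\Big(\frac{\|x-y\|^2}{h^2}\Big),\qquad T_hf(x)=\int_Mk_h(x,y)f(y)\,dy .$$

The statistic and its expectation are

$$U_{n,h}=\frac2{n(n-1)}\sum_{1\le i<j\le n}k_h(X_i,X_j),\qquad \mu_h=\mathbb{E}\,U_{n,h}=\int_Mp\,T_hp .$$

We begin with the limit at one point, where no uniformity is needed.

**Proposition 1** *If $f$ is continuous on $M$ and $x\notin\partial M$, then $T_hf(x)\to C_1f(x)$ as $h\to0$.*

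**Proof:** In a Euclidean neighbourhood of $x$, the manifold is a graph $u\mapsto x+u+g(u)$ over $T_xM\cong\mathbb{R}^m$. Here $g(u)\perp T_xM$, $g(u)=o(\|u\|)$, and the volume element $J$ is continuous with $J(0)=1$. For small $h$, rescaling by $h$ gives

$$T_hf(x)=\int_{\|u\|<R}k\Big(\|u\|^2+\frac{\|g(hu)\|^2}{h^2}\Big)\,f\big(x+hu+g(hu)\big)\,J(hu)\,du .$$

The integrand is uniformly bounded. Since $k$ is monotone, it has only countably many discontinuities, so the integrand tends to $k(\|u\|^2)f(x)$ outside countably many spheres. Bounded convergence finishes the proof. □

The central step is to apply this twice, to $f=p$ and to $f=1$.

**Proposition 2** *$\mu_h\to C_1\int_Mp^2$ as $h\to0$.*

**Proof:** The kernel $k_h$ is non-negative and symmetric, and $p(x)p(y)\le\frac12p(x)^2+\frac12p(y)^2$. Therefore

$$\int_Mp\,T_hp\;=\;\mu_h\;\le\;\int_Mp^2\,T_h1 . \tag{2}$$

By Proposition 1, both integrands tend to $C_1p^2$ almost everywhere. Fatou's lemma on the left gives $\liminf\mu_h\ge C_1\int_Mp^2$. By (V), $T_h1\le KAR^m$ once $Rh<s_0$. Dominated convergence on the right then gives $\limsup\mu_h\le C_1\int_Mp^2$. □

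Inequality (2) takes the place of the domination $T_hp\le Cp$. When $C_1>0$, that domination already fails for the standard Gaussian on $M=\mathbb{R}$, where $T_hp(x)/p(x)=\int k(u^2)e^{-xhu-h^2u^2/2}\,du$ is unbounded in $x$.

We can now prove the main theorem.

**Theorem 1** *Under Assumptions 1–3, for all $n\ge2$ and $h,\epsilon>0$,*

$$\mathbb{P}\big(|U_{n,h}-\mu_h|\ge\epsilon\big)\le2\exp\left(-\frac{\lfloor n/2\rfloor\,h^m\epsilon^2}{2K\mu_h+\frac23|K-h^m\mu_h|\,\epsilon}\right). \tag{3}$$

*This bound does not require (V). If $n\to\infty$, $h\to0$ and $nh^m\to\infty$, then*

$$U_{n,h}\to C_1\int_Mp^2\qquad\text{in probability.}$$

*If moreover $nh^m/\log n\to\infty$, the convergence is almost sure.*

**Proof:** If $\mu_h=0$, then $U_{n,h}=0$ almost surely and (3) is trivial. Otherwise put

$$N=\lfloor n/2\rfloor,\qquad v=\frac{K\mu_h}{h^m},\qquad b=\frac K{h^m}-\mu_h\ge0,\qquad\lambda=\frac{\epsilon}{v+b\epsilon/3}.$$

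Then $1-\lambda b/3=\lambda v/\epsilon>0$, and the right side of (3) equals $2e^{-N\lambda\epsilon/2}$. For $u\le\lambda b$ we have

$$e^u\le1+u+\frac{u^2}{2(1-\lambda b/3)} .$$

For $u\le0$ this follows from Taylor's formula. For $u>0$ it follows from the exponential series and $j!\ge2\cdot3^{j-2}$ for $j\ge2$.

Let $W=k_h(X_1,X_2)\in[0,K/h^m]$. Both $Z=W-\mu_h$ and $Z=-W$ satisfy $Z\le b$ and $\mathbb{E}Z^2\le\mathbb{E}W^2\le v$. Hence $\mathbb{E}e^{\lambda Z}\le1+\lambda\mathbb{E}Z+\lambda\epsilon/2\le e^{\lambda\mathbb{E}Z+\lambda\epsilon/2}$, that is,

$$\mathbb{E}\,e^{\pm\lambda(W-\mu_h)}\le e^{\lambda\epsilon/2}.$$

Now $N(U_{n,h}-\mu_h)$ is the average, over all permutations $\sigma$ of $\{1,\dots,n\}$, of the sums

$$\sum_{j=1}^N\big(k_h(X_{\sigma(2j-1)},X_{\sigma(2j)})-\mu_h\big).$$

Each sum consists of $N$ independent copies of $W-\mu_h$. Markov's inequality and the convexity of the exponential give

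$$\mathbb{P}\big(\pm(U_{n,h}-\mu_h)\ge\epsilon\big)\le e^{-N\lambda\epsilon}\big(\mathbb{E}\,e^{\pm\lambda(W-\mu_h)}\big)^N\le e^{-N\lambda\epsilon/2},$$

which proves (3).

By Proposition 2, $\mu_h$ tends to the finite limit $C_1\int_Mp^2$. So for fixed $\epsilon$, the bound (3) is eventually at most $2e^{-cnh^m}$ for some $c>0$. This tends to zero if $nh^m\to\infty$. It is summable if $nh^m/\log n\to\infty$, and then the Borel–Cantelli lemma applies. □

The dimension estimator relies on what happens under a wrong normalization.

**Corollary 1** *Let $C_1>0$, and let $U^{(l)}_{n,h}=h^{m-l}U_{n,h}$ be the statistic normalized for dimension $l$. Suppose that $h\to0$ and $nh^l\to\infty$. Then $U^{(l)}_{n,h}\to\infty$ almost surely if $l>m$, and $U^{(l)}_{n,h}\to0$ in probability if $l<m$.*

**Proof:** If $l>m$, then eventually $nh^m\ge n^{1-m/l}$. So $U_{n,h}$ has a positive almost sure limit, while $h^{m-l}\to\infty$. If $l<m$, then $\mathbb{E}\,U^{(l)}_{n,h}=h^{m-l}\mu_h\to0$, and Markov's inequality applies. □

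## 3. The Remaining Manifolds with Boundary

The proof is now complete, and this section concerns only its scope. The original proof also uses a volume bound of the form (V), in the last displayed inequality of its Proposition 2. However, (HA) does not keep different sheets of $M$ uniformly apart inside the boundary strip. We show in two steps that (V) cannot be dropped.

### 3.1. First Step: The volume bound is necessary

**Proposition 3** *Let $M$ be a smooth embedded submanifold that violates (V), and let $k$ satisfy Assumption 3 with $C_1>0$. Then there are a smooth square-integrable density $p$ and bandwidths $h\to0$ with $nh^m/\log n\to\infty$ such that $U_{n,h}\to\infty$ almost surely.*

**Proof:** We use a gliding hump. For $j\ge1$ choose $B_j=M\cap B(x_j,s_j)$ with $s_j<8^{-j}$ and $\operatorname{vol}B_j>v_j:=8^js_j^m$. Note that $v_j\le1$. Inside a nearly isometric chart, balls of radius $s$ have volume $O(s^m)$. So every point of $M$ has a neighbourhood that meets only finitely many $B_j$.

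Take smooth functions $\phi_j:M\to[0,1]$ with compact support in $B_j$ and $\int_M\phi_j=v_j$. Set

$$p=c\sum_j2^{-j}v_j^{-1/2}\phi_j .$$

The sum is locally finite, and its $j$-th term has norm at most $2^{-j}$ in both $L^1$ and $L^2$. For a suitable $c>0$, therefore, $p$ is a smooth square-integrable density. It satisfies $(\int_{B_j}p)^2\ge c^22^js_j^m$.

Choose $a>0$ with $k(a^2)>0$, and put $h_j=2s_j/a$. The pairs in $B_j\times B_j$ alone give

$$\mu_{h_j}\ge h_j^{-m}k(a^2)\,c^22^js_j^m=c^2k(a^2)(a/2)^m\,2^j\to\infty .$$

Let $h=h_{j(n)}$, where $j(n)\to\infty$ so slowly that $nh^m/\log n\to\infty$. By (3) with $\epsilon=\mu_h/2$,

$$\mathbb{P}(U_{n,h}\le\mu_h/2)\le2\exp\big(-3\lfloor n/2\rfloor h^m\mu_h/(28K)\big).$$

This is summable, so $U_{n,h}\to\infty$ almost surely. □

### 3.2. Second Step: A ribbon winding onto a circle

Put $\eta=1/100$ and $w(t)=\eta/(1+t^2)$, so that $w\le\eta$ and $|w'|\le\eta$. Let $\theta$ be a primitive of $(1-\eta^2\cosh^{-4}t)^{1/2}$. Define

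$$D=\{(t,z)\in\mathbb{R}^2:|z|\le w(t)\},\qquad M=\{(\cos\theta(t),\sin\theta(t),\eta\tanh t,z):(t,z)\in D\}.$$

**Proposition 4** *The connected surface $M\subset\mathbb{R}^4$ satisfies (HA) and violates (V).*

**Proof:** The parametrization is isometric and has bounded second derivatives. Its last two coordinates provide a continuous inverse. So $M$ is flat and embedded, and $\Pi$ is bounded.

*Failure of (V).* Let $T$ be large and $s=e^{-T}$. The rectangle $T\le t\le2T$, $|z|\le s$ lies in $D$ and has area $2Ts$. Its image lies within $2s$ of the circle $S^1\times\{(\eta,0)\}$, so it is covered by $O(1/s)$ balls of radius $s$ centred on $M$. Property (V) would give $2Ts=O(s)$, which is false.

*The function $r$.* For $x,y\in M$, let $\tau$ be the absolute difference of their $t$-coordinates, and put $F=d_M(x,y)-\sqrt2\|x-y\|$. We distinguish three ranges.

- If $\tau\le2$, then $F\le0$. To see this, let $\ell$ be the planar distance between the two parameter points. Truncating the segment between them at $\pm w$ gives $d_M(x,y)\le\sqrt{1+\eta^2}\,\ell$. On the other hand, $\|x-y\|\ge\sqrt{1-\eta^2}\,(\sin1)\,\ell\ge0.8\,\ell$.

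- If $\tau\ge3$, then $F>0$, because $d_M(x,y)\ge3$ and $\|x-y\|^2\le4+8\eta^2$.

- If $2\le\tau\le3$, an arbitrarily small move of $y$ increases $F$. Move $y$ to $y'$ by increasing $\tau$ by a small $u>0$, keeping $z/w(t)$ fixed. A shortest path in $D$ from $x$ to $y'$ is straight off the boundary, and tangent to the boundary at any intermediate contact. If there is no such contact, it is a segment of slope at most $2\eta/\tau$ in absolute value. In either case its slope is bounded by $\eta$, so it crosses the vertical line through $y$ within $2\eta u$ of $y$. Hence $d_M(x,y')\ge d_M(x,y)+(1-2\eta)u$. Meanwhile $\|x-y\|$ is the norm of $(2\sin(\Delta\theta/2),\,\eta\,\Delta\tanh t,\,\Delta z)$, where $\Delta$ denotes the difference between the two points. It grows at rate at most $|\cos(\Delta\theta/2)|+2\eta\le0.6$, and $0.6\sqrt2<1-2\eta$.

It follows that

$$r(x)=\inf\{d_M(x,y):F>0\}=\min\{d_M(x,y):\tau\ge2,\ F\ge0\}\ge2 .$$

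The first expression is upper semicontinuous in $x$, since its condition is open. The second is lower semicontinuous, since its condition is closed and closed bounded subsets of $D$ are compact. So $r$ is continuous.

*The other conditions.* Since $w(t)\to0$ as $|t|\to\infty$, each set $M\setminus S_\epsilon$ is compact. On it we have $\operatorname{inj}\ge\epsilon$ and $r\ge2$. As $M$ is embedded, compactness bounds $\delta$ away from zero there. These sets exhaust the interior of $M$. □

## 4. Discussion

The theorem of Hein and Audibert follows from a volume bound, one change of variables, inequality (2) and a standard exponential moment estimate. Since the kernel is never differentiated, the proof also covers two kernels excluded by the original assumptions: the indicator kernel of Grassberger and Procaccia, and the kernel $(1-t)_+$ that Hein and Audibert use in their experiments. We do not recover their second-order expansion of the bias. That is a separate result, and the convergence theorem does not need it.

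Theorem 1 and Proposition 3 also determine the range of validity. For a smooth submanifold and a kernel with $C_1>0$, the stated limits hold for all smooth square-integrable densities if and only if (V) holds. Without boundary, the original hypotheses imply (V). With an arbitrary boundary they do not, and one sufficient repair is to require (1) up to the boundary.
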